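# On the information capacity of layered networks with small weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the output of a layered Bayesian network can reveal about its input when there are $L$ layers of $N$ nodes and all weights are $O(1/N)$. For canonical generalized linear models whose variance has a finite maximum, the largest possible mutual information at fixed depth is $\Theta(N^{1/L})$. For $1\ll L\ll\ln N$ we obtain its exact asymptotics. For logistic networks above a sharp threshold on the weights, we follow it to exponential depth: it is $\Theta(LN^{1/L})$ up to $L=\ln N$, and $\Theta(\ln(N/\ln L))$ thereafter. The upper bounds come from a randomized version of mean-field propagation, and the lower bounds from explicit networks.

## 1 Introduction

Layered networks with weights of size at most $\tau/N$ are among the few densely connected models in which approximate inference comes with guarantees. Kearns and Saul (1998, 1999) obtained such guarantees from large deviation bounds, and Ng and Jordan (2000) sharpened them for two layers. Nguyen and Jordan (2003) treated multi-layer networks of generalized linear models. They showed that, given the means of independent inputs, the conditional expectations in every later layer concentrate around a deterministic mean-field trajectory.

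This raises a converse question. If the input means are unknown, how much can be learned about them by observing the entire output layer? Equivalently, how many mean-field trajectories remain distinguishable after $L$ layers? Since deterministic inputs are a special case of independent ones, the quantity in question is

$$C(N,L)=\sup I(X^1;X^L),$$

where $X^l$ denotes layer $l$ and the supremum runs over networks and input distributions. It bounds the expected divergence between posterior and prior for any prior on the inputs and any set of observed outputs.

The standard tools for such questions are strong data processing inequalities (Evans and Schulman, 1999; Polyanskiy and Wu, 2017; Zhou et al., 2021), which multiply the input entropy by a contraction coefficient. At fixed depth our networks can transmit one bit with vanishing error, so the coefficient tends to one and the resulting bound is of order $N$. Foggo and Yu (2020) maximize mutual information over norm-bounded weights for a fixed Gaussian input, with noise in one layer only. Niesen et al. (2007) study long cascades of noisy channels, but allow arbitrary processing between them. Closest in spirit is the work of Goldfeld et al. (2018) on the analogous capacity for Ising dynamics. They concentrate on lattices, and observe that the mean-field ferromagnet retains only one bit for a long time.

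In this paper, we show that $C(N,L)=\Theta(N^{1/L})$ for every fixed $L$ and every $\tau>0$. Thus two layers carry $\sqrt N$ bits, three carry $N^{1/3}$, and so on. For logistic networks with $\{0,1\}$ nodes we obtain

$$C(N,L)\sim\frac{\tau^2}{32e}\,LN^{1/L}\qquad(1\ll L\ll\ln N).$$

At greater depths there is a threshold. If $\tau\le4$, everything is forgotten within polynomially many layers. If $\tau>4$, then for a constant $\epsilon>0$,

$$C(N,L)=\begin{cases}\Theta(LN^{1/L}),&2\le L\le\ln N,\\ \Theta\big(\ln(N/\ln L)\big),&\ln N\le L\le e^{\epsilon N}.\end{cases}\tag{1}$$

In the second regime, the leading constants in our upper and lower bounds are both asymptotic to $\tau^2/32$ as $\tau\to\infty$.

Section 2 sets up the model and proves a one-layer inequality, which Section 3 propagates through the network. Section 4 treats moderate depths and Section 5 treats very deep networks. Section 6 lists what remains open.

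## 2 Generalized linear models as channels

The input is $X^1\in\{-1,1\}^N$. For $l\ge2$, the nodes of layer $l$ are conditionally independent given the earlier layers, with joint density $P_{\eta^l}$, where

$$P_\eta(y)=\prod_{i=1}^N h(y_i)e^{\eta_iy_i-A(\eta_i)},\qquad \eta^l=b^l+W^lX^{l-1},\qquad |W^l_{ij}|\le\kappa/N.$$

We allow arbitrary biases $b^l$. We assume that $A$ is finite on $\mathbb R$ and that the response function $f=A'$ satisfies

$$f(0)=0,\qquad 0<f'\le f'(0)=1.$$

Since $f'$ is the variance, any family with natural parameter space $\mathbb R$ whose variance attains a maximum can be normalized in this way. This includes the Bernoulli, binomial and fixed-variance Gaussian families. In a *logistic network* the nodes are $\pm1$ and $f=\tanh$. Recoding a $\{0,1\}$ network with weights at most $\tau/N$ gives $\kappa=\tau/4$.

Throughout, $\kappa>0$ and the family are fixed, and constants may depend on them. Scalar functions act on vectors coordinatewise, $\|\cdot\|$ is the Euclidean norm, and information is measured in nats. By data processing, $C(N,L)$ is nonincreasing in $L$.

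We use four elementary facts. First, since $A''\le1$,

$$\ln\frac{P_\eta(y)}{P_\zeta(y)}\ge\langle\eta-\zeta,y-f(\zeta)\rangle-\tfrac12\|\eta-\zeta\|^2,\qquad \mathrm{KL}(P_\eta\|P_\zeta)\le\tfrac12\|\eta-\zeta\|^2.\tag{2}$$

Second, every weight matrix $W$ has Frobenius norm at most $\kappa$. If $\xi$ has independent centered coordinates of variance at most one, then

$$E\|v+W\xi\|^2\le\|v\|^2+\kappa^2,\tag{3}$$

and the same holds for $W^\top$. Third, for any distribution $Q$,

$$I(X;Y)\le E\,\mathrm{KL}\big(P(\cdot|X)\,\|\,Q\big).\tag{4}$$

These facts already give $I(X^1;X^L)\le\kappa^2/2$ for independent inputs with known means. Any larger amount of information must concern the means themselves.

Fourth, for a random variable $Z$, define the soft minimum $S(g)=-\ln E_Ze^{-g(Z)}$. It is increasing in $g$. If $g$ is a random function independent of $Z$, then

$$E\,S(g)\le S(Eg).\tag{5}$$

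To see this, average the identity $E_Ze^{S(g)-g(Z)}=1$ over $g$ and apply Jensen's inequality.

The following lemma gives the price of turning an approximation of $v$ at precision $s$ into an approximation of $Wv$ at precision $t$. The calculation is familiar from regret bounds for Gaussian priors (Kakade and Ng, 2004).

**Lemma 1** *Let $\|W\|_F\le\kappa$ and $s,t>0$. There is a centered, possibly degenerate, Gaussian vector $Z$ such that for every $v$,*

$$S\Big(\frac t2\|Wv-Z\|^2\Big)\le\frac s2\|v\|^2+\frac{\kappa^2t}{2es}.$$

**Proof:** By the singular value decomposition we may take $W=\mathrm{diag}(\sigma_i)$. Let the $Z_i$ be independent, with variances $q_i$ given by $1+tq_i=\max(1,t\sigma_i^2/s)$. Gaussian integration shows that the left side equals

$$\sum_i\left[\frac{t\sigma_i^2v_i^2}{2(1+tq_i)}+\frac12\ln(1+tq_i)\right].$$

Now use $\ln\max(1,u)\le u/e$ and $\sum_i\sigma_i^2\le\kappa^2$. ■

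## 3 Randomized mean-field propagation

Consider running the mean-field recursion without knowing the input, and adding an independent Gaussian vector at each layer:

$$\zeta^1=0,\qquad\zeta^l=b^l+W^lf(\zeta^{l-1})+Z^l.$$

Here $Z=(Z^2,Z^3,\ldots)$ is independent of the nodes of the network, and $S$ now refers to this whole sequence. We show that one such random trajectory has a reasonable chance of following the network, whatever the input. The precision is raised by the same factor at each layer, as in the multiplicative inequality for entropy numbers of operators (Carl and Stephani, 1990).

**Proposition 2** *Let $k\ge2$ and $t>0$, and suppose that $\rho=(etN/\kappa^2)^{1/k}\ge2$. For every network with $k$ layers, the law of $Z$ can be chosen so that for all inputs $x$,*

$$E\Big[S\Big(\frac t2\|\eta^k-\zeta^k\|^2\Big)\,\Big|\,X^1=x\Big]\le B:=\frac{\kappa^2k\rho}{2e}+\kappa^2t.$$

**Proof:** Put $t_l=t\rho^{l-k}$. Choose $Z^l$ by Lemma 1 for the matrix $W^l$ and the precisions $t_{l-1},t_l$. Let

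$$D_l=E\big[S(\tfrac12t_l\|\eta^l-\zeta^l\|^2)\mid X^1=x\big].$$

Since $\eta^2-\zeta^2=W^2x-Z^2$ and $t_1\|x\|^2=t_1N=\kappa^2\rho/e$, Lemma 1 gives $D_2\le\kappa^2\rho/e$.

For $l\ge3$, write $X^{l-1}=f(\eta^{l-1})+\xi$, so that

$$\eta^l-\zeta^l=W^l\big(f(\eta^{l-1})-f(\zeta^{l-1})\big)-Z^l+W^l\xi.$$

Average over $\xi$ given $\eta^{l-1}$. By (5) and (3), we may drop the last term at a cost of $\kappa^2t_l/2$. Next integrate out $Z^l$ using Lemma 1, with the earlier Gaussian vectors held fixed. As $f$ is 1-Lipschitz, we obtain

$$D_l\le D_{l-1}+\frac{\kappa^2\rho}{2e}+\frac{\kappa^2t_l}{2}.$$

Summing over $l$ and using $\sum_lt_l\le2t$ proves the claim. ■

## 4 Capacity at moderate depth

Proposition 2 will give the upper bound. For the lower bound, we split each layer into $r$ blocks and connect the blocks by a Hadamard matrix, that is, a $\pm1$ matrix $H$ with $HH^\top=rI$. A block average has noise variance about $r/N$, and each layer multiplies the signal by about $\kappa/\sqrt r$. The signal therefore survives as long as $r^L$ is at most of order $N$.

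Call $r$ a *Hadamard order* if such a matrix exists. By Kronecker products, all numbers $2^i12^j$ are Hadamard orders. Since $\log_212$ is irrational, the ratio of consecutive Hadamard orders tends to one.

**Lemma 3** *There is a constant $c_1>0$ such that for every $L\ge2$ and every Hadamard order $r$ with $4\kappa^2\le r\le N/L$,*

$$C(N,L)\ge\frac r2\ln\big(c_1N(\kappa^2/r)^L\big).$$

**Proof:** Use $r$ blocks of $n=\lfloor N/r\rfloor$ nodes in each layer. Give every edge from block $j'$ to block $j$ the weight $\kappa H_{jj'}/N$, and set all other weights and all biases to zero. Draw $U$ uniformly from $[-1,1]^r$, and let the inputs in block $j$ be independent with mean $U_j$.

Let $m^l$ be the vector of block averages in layer $l$. Put $R=H/\sqrt r$ and $g=\kappa n\sqrt r/N\le\kappa/\sqrt r\le1/2$. The conditional mean of $m^{l+1}$ is $f(gRm^l)$. Define $u^1=U$ and $u^{l+1}=f(gRu^l)$, and write $u^L=\Phi(U)$. Since $R$ is orthogonal, the errors $e_l=E\|m^l-u^l\|^2$ satisfy $e_1\le r/n$ and $e_{l+1}\le g^2e_l+r/n$. Hence $e_L\le2r/n$.

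For some constant $c$ we have $f'(u)\ge e^{-c|u|}$ on $[-\kappa,\kappa]$. Moreover, for every starting point in the cube, $\|gRu^l\|\le g^l\sqrt r\le\kappa2^{1-l}$. Applying the mean value theorem at each layer gives

$$\|\Phi(u)-\Phi(u')\|\ge e^{-2c\kappa}g^{L-1}\|u-u'\|\qquad(u,u'\in[-1,1]^r).$$

Let $\hat U$ minimize $\|\Phi(u)-m^L\|$ over the cube. Then $\|\Phi(\hat U)-\Phi(U)\|\le2\|m^L-u^L\|$, so

$$\frac1rE\|\hat U-U\|^2\le\sigma^2:=\frac{8e^{4c\kappa}}{ng^{2(L-1)}}.$$

A Gaussian has the largest entropy for a given second moment. Therefore

$$I(X^1;X^L)\ge I(U;\hat U)\ge r\ln2-\frac r2\ln(2\pi e\sigma^2).$$

Finally, $n\ge(1-1/L)N/r$ and $(1-1/L)^{2L}\ge1/16$. Thus $ng^{2(L-1)}\ge N(\kappa^2/r)^L/(16\kappa^2)$, and the lemma follows. ■

**Theorem 4** *Whenever $L\ge2$ and $eN/\kappa^2\ge2^L$,*

$$C(N,L)\le\frac{\kappa^2L}{2e}\Big(\frac{eN}{\kappa^2}\Big)^{1/L}+\kappa^2.\tag{6}$$

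*There is an $\epsilon>0$ such that $C(N,L)=\Theta(LN^{1/L})$ uniformly over $2\le L\le\epsilon\ln N$. If $L\to\infty$ and $L=o(\ln N)$, then*

$$C(N,L)\sim\frac{\kappa^2}{2e}LN^{1/L}.$$

**Proof:** Apply Proposition 2 with $k=L$ and $t=1$, and let $Q=E_ZP_{\zeta^L}$. By (5) and (2), for every $\eta$,

$$\mathrm{KL}(P_\eta\|Q)=E_{y\sim P_\eta}S\Big(\ln\frac{P_\eta(y)}{P_{\zeta^L}(y)}\Big)\le S\big(\tfrac12\|\eta-\zeta^L\|^2\big).$$

The law of $X^L$ given $X^1=x$ is a mixture of the laws $P_{\eta^L}$. By convexity its divergence from $Q$ is at most $B$, so (4) gives (6).

For the lower bounds, let $r$ be the largest Hadamard order not exceeding $r_*=\kappa^2(c_1N)^{1/L}/e$. If $L\le\epsilon\ln N$ with $\epsilon$ small, then $r\ge r_*/2\ge4\kappa^2$. Also $rL=O(\sqrt N\ln N)\le N$ for large $N$. Lemma 3 now gives $C(N,L)\ge rL/2$. If $L=o(\ln N)$, then $r_*\to\infty$ and $r\sim r_*$. If in addition $L\to\infty$, the two bounds agree asymptotically. ■

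The upper bound uses only $\|W^l\|_F\le\kappa$, while the matching networks have no biases and use the same matrix at every layer. For $L=2$, the scale $\kappa\sqrt N$ is the one that appears in mean-field bounds on the free energy of Ising models (Eldan, 2020; Augeri, 2021).

## 5 Capacity of very deep networks

The bound (6) is smallest near $L=\ln N$, where it equals $(\kappa^2/2)\ln N+O(1)$. At greater depths, the issue is whether a network can correct its own sampling noise. In this section all networks are logistic, and we write

$$M=N/\ln L.$$

Asymptotic statements as $M\to\infty$ are uniform over the indicated range of $L$.

### 5.1 An upper bound

We use a minorization argument in the style of Doeblin. With a small probability, a short stretch of layers acts as a channel of low capacity. In a long network this is very likely to happen somewhere.

**Proposition 5** *If $L\ge\ln N$ and $M\to\infty$, then $C(N,L)\le(\kappa^2/2)\ln M+O(\ln\ln M)$.*

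**Proof:** If $\ln L<(\ln M)^2$, then $\ln N=\ln M+O(\ln\ln M)$, and (6) at depth $\lfloor\ln N\rfloor$ suffices. Otherwise put

$$t=(\ln M)^2/\ln L\le1,\qquad k=\lceil\ln(etN/\kappa^2)\rceil.$$

Since $tN=M(\ln M)^2$, Proposition 2 applies with $2\le\rho\le e$ and $B\le(\kappa^2/2)\ln M+O(\ln\ln M)$. Set $\Delta^2=2(B+\ln3)/t$.

Consider the channel $T$ from layer $1$ to layer $k+1$. Let $\pi_x(z)$ be the probability that $\|\eta^k-\zeta^k\|\le\Delta$, given $X^1=x$ and $Z=z$. By Proposition 2 and Jensen's inequality,

$$e^{-B}\le E\big[e^{-t\|\eta^k-\zeta^k\|^2/2}\mid X^1=x\big]\le E\pi_x(Z)+e^{-B}/3.$$

Hence the set $G_x=\{z:\pi_x(z)\ge e^{-B}/3\}$ has probability at least $e^{-B}/3$.

Fix $z$, and write $W=W^{k+1}$ and $\zeta=b^{k+1}+Wf(\zeta^k)$. Suppose that $\|\eta^k-\zeta^k\|\le\Delta$. Averaging (2) over $X^k$, and using Jensen's inequality and (3), gives

$$P(X^{k+1}=y\mid\eta^k)\ge P_\zeta(y)\exp\Big(-\Delta\|W^\top(y-f(\zeta))\|-\frac{\kappa^2}2(\Delta^2+1)\Big).$$

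The right side is a measure in $y$ that depends only on $z$. Let $\nu_z$ be its normalization. By Jensen's inequality and (3) again, its mass is at least $\alpha_0=\exp(-\kappa\Delta-\kappa^2(\Delta^2+1)/2)$. Thus $T(x,\cdot)\ge\alpha\nu_z$ for all $z\in G_x$, where $\alpha=\alpha_0e^{-B}/3$. It follows that

$$T=\alpha T'+(1-\alpha)T'',\qquad T'(x,\cdot)=E[\nu_Z\mid Z\in G_x],$$

for some channel $T''$. Since $T'(x,\cdot)\le3e^BE\nu_Z$ for every $x$, the capacity of $T'$ is at most $B+\ln3$ by (4).

The network contains $m=\lfloor(L-1)/k\rfloor$ consecutive stretches of $k$ transitions, each with such a decomposition. Choose between the two channels in each stretch by independent coins. The coins are independent of $X^1$, so conditioning on them cannot decrease the mutual information. By data processing,

$$I(X^1;X^L)\le B+\ln3+Ne^{-\alpha m}.$$

Finally, $B\le\Delta^2=O(\ln L/\ln M)$, so $\alpha=L^{-o(1)}$. Both $k$ and $\ln N$ are $O(\ln L)$. Therefore $\alpha m\ge\ln N$ for large $M$, and the last term is at most one. ■

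### 5.2 Construction stage 1: Holding a vector almost still

A *layer map* is a function of the form

$$F(z)=v_0+\sum_{j=1}^mv_j\tanh(\langle w_j,z\rangle+b_j),\qquad\|w_j\|_1\le1.$$

Its *cost* is $\sum_{j\ge1}\|v_j\|_\infty$. Costs add when maps are summed or run side by side. Concentration of expectation lets the network emulate any layer map of cost less than $\kappa$.

**Lemma 6** *Fix $m$ and $\kappa'<\kappa$. There is a $c>0$ such that the following holds for large $N$. Let $F_1,\ldots,F_{L'}$ be layer maps, each with at most $m$ terms and cost at most $\kappa'$. There are an $L'$-layer network, statistics $z^l$ of $X^l$, and an input distribution for each $z^0$, such that for all $\delta>0$,*

$$P\big(\|z^l-F_l(z^{l-1})\|_\infty\le\delta\text{ for all }l\big)\ge1-2mL'e^{-cN\delta^2}.$$

**Proof:** Assign to term $j$ of $F_l$ a block of

$$n_j=\Big\lceil\frac N\kappa\Big(\|v_j\|_\infty+\frac{\kappa-\kappa'}{2m}\Big)\Big\rceil$$

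nodes in layer $l$. These blocks fit when $N$ is large. Give the nodes of block $j$ the natural parameter $\langle w_j,z^{l-1}\rangle+b_j$; for $l=1$ this defines the input distribution. Let $z^l=v_0+\sum_jv_j\bar X_j$, where $\bar X_j$ is the block average. Every weight leaving block $j$ has the form $\langle w,v_j\rangle/n_j$ with $\|w\|_1\le1$, so it is at most $\kappa/N$ in absolute value. Apply Hoeffding's inequality with deviation $\delta/\kappa$ to each block, conditionally on the preceding layer, and take a union bound. ■

To store a vector accurately we must cancel the nonlinearity of $\tanh$. Below, a superscript on a map denotes iteration, and $|x|=\|x\|_\infty$.

**Lemma 7** *Let $d\ge1$ be a Hadamard order and $K\ge1$ an integer.*

*(a) For every $\epsilon>0$ there are $\beta\in(0,1]$ and a layer map on $\mathbb R^d$ of cost at most $\epsilon$ that equals $\beta x+O(|x|^{K+1})$.*

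*(b) For every $\lambda>1$ and $\gamma>0$, some finite composition of layer maps, each of cost at most $\lambda\sqrt d$, equals $\gamma x+O(|x|^{K+1})$.*

**Proof:** The degree-$K$ Taylor polynomials at $0$ of the functions $\tanh(\langle w,x\rangle+b)$, $\|w\|_1\le1$, span all polynomials of degree at most $K$. Indeed, as in Leshno et al. (1993), the span is closed, so it contains the derivatives in $w$ at $w=0$. These are monomials multiplied by derivatives of $\tanh$ at $b$, and no such derivative vanishes identically.

Fix a basis among these Taylor polynomials. Then every polynomial map of degree at most $K$ is the Taylor polynomial of a layer map whose cost is at most a constant times the largest absolute coefficient. This proves (a).

For (b), let $R=H/\sqrt d$ and $\Phi(x)=\lambda R\tanh x$, a layer map of cost $\lambda\sqrt d$. Its local inverse $\Phi^{-1}(z)=\operatorname{artanh}(R^\top z/\lambda)$ is holomorphic and satisfies $\|\Phi^{-1}(z)\|\le\lambda^{-1/2}\|z\|$ on a small ball about $0$ in $\mathbb C^d$. The iterates $\Phi^{-j}$ therefore tend to zero uniformly on that ball. By Cauchy's estimates, the degree-$K$ Taylor polynomial of $\Phi^{-j}(\gamma x)$ tends to zero. For large $j$ it is thus the Taylor polynomial of a layer map $F$ of cost at most one. The composition $\Phi^j\circ F$ has the required form. ■

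### 5.3 Construction stage 2: Removing accumulated noise

We now confine each stored coordinate to one of many short intervals by applying a rapidly oscillating restoring force. Discretizing an analog memory in this way is a known device in neuroscience (Koulakov et al., 2002). One layer of small weights cannot produce the oscillations, so we generate them by iterating a folding map, as in Telgarsky (2016).

Fix $s>0$. A *crossing* of a continuous function $\psi:\mathbb R\to\mathbb R$ is a subinterval of $[0,s]$ whose endpoints are mapped to $0$ and $s$, in either order. We always count crossings with disjoint interiors. If $\psi$ has $q$ crossings, then $\psi^k$ has at least $q^k$, by the intermediate value theorem.

**Proposition 8** *Let $d<\kappa^2$ be a Hadamard order, and let $\kappa_1\ge1$ and $\kappa_1+\kappa_2<\kappa$. Suppose that:*

- *$\psi:\mathbb R\to\mathbb R$ is a composition of $p$ layer maps of cost at most $\kappa_1$, is $\Lambda$-Lipschitz, and has $q\ge2$ crossings;*
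- *$\Gamma:\mathbb R^d\to\mathbb R^d$ is a composition of $p$ layer maps of cost at most $\kappa_2$, and $\Gamma(x)=\beta x+O(|x|^{K+1})$, where $0<\beta\le1$ and $q^K>\Lambda$.*

*Then for $L\ge2$, as $M\to\infty$,*

$$C(N,L)\ge\left(\frac d2\cdot\frac{\ln q-(\ln\Lambda)/K}{\ln(\Lambda/\beta)}-o(1)\right)\ln M.$$

**Proof:** Some crossing has length at most $s/q$, so $\Lambda\ge q\ge2$. For a large integer $k$, put

$$a=\Lambda^{-k/K},\qquad\delta=k^{-2}(\beta/\Lambda)^k.$$

All implied constants below are independent of $k$.

*The force.* Divide $[0,s]$ into $O(1/a)$ windows of length at most $\tanh a$. Each division point is interior to at most one of the $q^k$ crossings of $\psi^k$. Since $q^ka\to\infty$, some window contains $\Omega(q^ka)$ of them. Let $y_*$ be its left endpoint, and define

$$G(u)=\tanh^{2p-1}\big(\psi^k(y_*+\tanh u)-s/2\big),\qquad c_0=\tanh^{2p-1}(s/2).$$

The function $G$ is $\Lambda^k$-Lipschitz and bounded by one. Group the crossings in the window into consecutive triples. In each triple, join the endpoint with value $s$ in the first crossing to the endpoint with value $0$ in the second. In the variable $u$, this yields $J=\Omega(q^ka)$ disjoint closed intervals in $[0,a]$, each with $G=c_0$ at its left end and $G=-c_0$ at its right end. We call them *cells*.

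*A pass.* The state is $(x,y)\in\mathbb R^d\times\mathbb R$. A pass for coordinate $i$ first sends $x$ through $k+2$ copies of $\Gamma$. The same $(k+2)p$ layers also compute $G(x_i)$:

1. The first layer sets $y$ to $y_*+\tanh x_i$.
2. The next $kp$ layers apply $\psi^k$ to $y$.
3. The remaining $2p-1$ layers compute $\tanh^{2p-1}(y-s/2)$. The last of them multiplies its result by $\beta^{k+2}\Lambda^{-k}$, adds it to $x_i$, and sets $y=0$.

Each of these layers costs at most $\kappa_1+\kappa_2$. The pass then sends $x$ through $k+2$ copies of the composition in Lemma 7(b), with $\gamma=1/\beta$ and $\lambda\sqrt d<\kappa$. In total it has $O(k)$ layers with $O(1)$ terms each.

*The effect of noise.* Suppose that each layer is perturbed by at most $\delta$, and that $|x|\le3a$ at the start of the pass. Each copy of $\psi$ introduces an error $O(\delta)$, which each later copy multiplies by at most $\Lambda$. So $G(x_i)$ is computed with error $O(\Lambda^k\delta)$.

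Let $\tilde x$ be the current $x$ divided by the product of the gains $\beta^{\pm1}$ applied so far. This product lies in $[\beta^{k+2},1]$ and ends at one. Each of the $2(k+2)$ copies changes $\tilde x$ by $O(|\tilde x|^{K+1}+\beta^{-k}\delta)$. The addition in step 3 changes $\tilde x_i$ by $\Lambda^{-k}G(x_i)+O(\delta)$. We have $\Lambda^{-k}\le a$ and

$$k(a^{K+1}+\beta^{-k}\delta)=\Lambda^{-k}(ka+1/k)=o(\Lambda^{-k}).$$

By induction $|\tilde x|\le5a$ throughout. Hence the pass adds $\Lambda^{-k}G(x_i)$ to $x_i$, with an error $o(\Lambda^{-k})$ in every coordinate.

A *sweep* consists of the passes for $i=1,\ldots,d$. Since $\Lambda^{-k}G$ is 1-Lipschitz, a sweep started in $[0,a]^d$ acts as

$$x_i\mapsto x_i+\Lambda^{-k}G(x_i)+o(\Lambda^{-k}),\qquad i=1,\ldots,d.$$

The map $u\mapsto u+\Lambda^{-k}G(u)$ is nondecreasing, and it moves both ends of every cell inward by $c_0\Lambda^{-k}$. For large $k$, each of the $J^d$ products of cells is therefore mapped into itself.

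*Decoding.* Emulate $L$ sweeps by Lemma 6, taking $k$ to be the largest integer with $\delta\ge M^{-1/2}\ln M$. Then $k\sim\ln M/(2\ln(\Lambda/\beta))$. The probability that some perturbation exceeds $\delta$ is at most

$$O(kL)\exp\big(-c(\ln L)(\ln M)^2\big)=o(1).$$

Start at the center of a uniformly chosen product of cells. The last layer identifies this product with probability $1-o(1)$. Fano's inequality and monotonicity in the depth give $C(N,L)\ge(1-o(1))\,d\ln J$, which is the claimed bound. ■

### 5.4 The threshold

**Theorem 9** *For every $\kappa>1$ there is a $c(\kappa)>0$ such that, for $L\ge\ln N$ and $M\to\infty$,*

$$(c(\kappa)-o(1))\ln M\le C(N,L)\le(\kappa^2/2+o(1))\ln M.$$

*The lower bound holds for all $L\ge2$, and one can take $c(\kappa)\sim\kappa^2/2$ as $\kappa\to\infty$. In contrast, $C(N,L)\le N^2\kappa^{L-1}$ if $\kappa<1$, and $C(N,L)=O(N^2/\sqrt L)$ if $\kappa=1$.*

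**Proof:** The upper bound for $\kappa>1$ is Proposition 5.

*Any $\kappa>1$.* Choose $1<\lambda<\kappa$, and let $2s$ be the positive fixed point of $\Phi(y)=\lambda\tanh y$. Let

$$\varphi(y)=\tfrac12\big[\tanh(y-s/2+1)-\tanh(y-s/2-1)\big]-b,$$

with $b$ chosen so that $\varphi(0)=0$. This layer map has cost one and is a strictly decreasing function of $|y-s/2|$. Thus $\varphi(s)=0$ and $\varphi(s/2)>0$. Under iteration of $\Phi$, every positive point converges to $2s$. For large $p$, the map $\psi=\Phi^{p-1}\circ\varphi$ therefore satisfies $\psi(0)=\psi(s)=0$ and $\psi(s/2)\ge s$, so it has two crossings.

Let $\Lambda$ be its Lipschitz constant and choose $K$ with $2^K>\Lambda$. Take $d=1$, and let $\Gamma$ consist of $p$ copies of the map in Lemma 7(a), with $\epsilon<\kappa-\lambda$. Proposition 8 gives $c(\kappa)>0$.

*Large $\kappa$.* Let $n\sim\kappa^{1/4}$ be even. Put $s=4n$ and

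$$g(y)=\sum_{j=1}^n(-1)^{j-1}\tanh(y-4j+2),\qquad\psi_0=4n\,(g-\tfrac12).$$

At $y=4i$, $0\le i\le n$, replacing $\tanh$ by the sign function gives $0$ for even $i$ and $2$ for odd $i$. The replacement changes $g$ by at most $4\sum_{j\ge0}e^{-8j-4}<1/2$. So $\psi_0$ has $n$ crossings, and its cost is $4n^2$. The sum of $\operatorname{sech}^2$ over a lattice of spacing $4$ is at most its maximum plus a quarter of its integral, which is $3/2$. Hence $\psi_0$ is $6n$-Lipschitz.

Let $d$ be the largest Hadamard order with $\sqrt d<\kappa-4n^2$, so that $d\sim\kappa^2$. For $K\ge4$, take $\Gamma$ from Lemma 7(b), with $\gamma=1$ and $\lambda\sqrt d<\kappa-4n^2$. If $\Gamma$ has $p$ layers, take $\psi=\psi_0^p$. Proposition 8 applies with $q=n^p$, $\Lambda=(6n)^p$ and $\beta=1$. As $K$ is arbitrary, we obtain

$$c(\kappa)=\frac d2\cdot\frac{\ln n}{\ln(6n)}\sim\frac{\kappa^2}2.$$

*The case $\kappa\le1$.* Run the network from two inputs, coupling each pair of nodes optimally. Let $\pi_l$ be the largest disagreement probability in layer $l$. Since $\frac12|\tanh\eta-\tanh\eta'|\le\tanh(|\eta-\eta'|/2)$, Jensen's inequality gives $\pi_{l+1}\le\tanh(\kappa\pi_l)$. Thus $\pi_L\le\kappa^{L-1}$. For $\kappa=1$, the inequality $\tanh u\le u-u^3/6$ on $[0,1]$ gives $\pi_L=O(L^{-1/2})$.

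Any two conditional output laws are therefore within total variation $N\pi_L$. For a finite channel whose conditional laws are pairwise within total variation $\theta$, one has $I(X;Y)\le\theta H(X)$ (Cohen et al., 1993; see also Polyanskiy and Wu, 2017). Hence $C(N,L)\le N^2\pi_L$. ■

Theorems 4 and 9 together prove (1). In the intermediate range $\epsilon\ln N\le L\le\ln N$ we have $LN^{1/L}=\Theta(\ln N)$, and the two bounds come from (6) and Theorem 9. Beyond $L=e^{\epsilon N}$ the capacity is $O(1)$ by monotonicity.

In particular, for $\kappa>1$ a network can hold order $\ln N$ bits for $\exp(N^{0.99})$ layers. The uniform ferromagnetic network begins to hold its single bit at the same value $\kappa=1$. So whenever the weights are large enough to preserve one bit at such depths, they are large enough to preserve logarithmically many.

## 6 Conclusions

Concentration of expectation has an information-theoretic counterpart: small weights limit how many mean-field trajectories the output can distinguish. At fixed depth the limit is order $N^{1/L}$ bits. It falls to order $\ln N$ at logarithmic depth, and in logistic networks with $\tau>4$ it then decays only as $\ln(N/\ln L)$.

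We have not determined the leading constant at fixed $L$, nor the leading constant in Theorem 9 at fixed $\kappa$. Our analysis also assumes a canonical response function and bounded variance, so noisy-OR and Poisson networks remain open.
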